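# The Optimal Error of Sketch-and-Precondition Solvers for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest error that a sketch-and-precondition solver can reach on an $n\times d$ least-squares problem with a sketch of size $m$ and $t$ passes over the data, as $n,m,d$ grow proportionally. The solver may perform arbitrary computations and keep $o(d^2)$ bits in addition to its sketch. The optimal error is given by an explicit renewal equation. An incremental Heavy-ball method attains it on every problem instance, using a single random orthogonal transform. The lower bound extends to all oblivious sequences of sketches that retain the preconditioner, provided that the solver tolerates an arbitrarily small amount of noise. The optimal rate per pass is always smaller than the best rate known for full-gradient methods. For tall problems it is asymptotic to $(d/n)/\log(n/d)$, whatever the fixed ratio $m/d>1$. Our main tool is an integration by parts, conditional on the solver's memory, which turns an information constraint into a linear constraint on non-commutative polynomials.

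## 1 Introduction

We consider the least-squares problem
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\ \Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\},\qquad A\in\mathbb R^{n\times d},\quad n>d .$$
A sketch-and-precondition solver compresses $A$ with a random $m\times n$ matrix $S$, factors $H_S=A^\top S^\top SA$, and then makes a few passes over the data [1, 2, 3]. Its rate of convergence does not depend on the conditioning of $A$.

Lacotte and Pilanci [4] identified the best method of the form
$$x_t\in x_0+H_S^{-1}\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{t-1})\}.\tag{1}$$
Suppose that $d/n\to\gamma$ and $m/n\to\xi$. Its rate is then $\rho:=\gamma/\xi$ for Gaussian sketches, and
$$\rho_h:=\rho\,\frac{1-\xi}{1-\gamma}$$
for Haar sketches and the subsampled randomized Hadamard transform (SRHT). They also found that a fixed orthogonal sketch outperforms the Heavy-ball method with refreshed ones.

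These comparisons concern a few sketching distributions and one class of updates. The class (1) is linear, and it moves the iterate only once per pass. We ask for the limit of the sketching approach itself. What is the smallest error that *any* solver can reach with a sketch of size $m$ and $t$ passes? Which algorithm reaches it? Can a different sequence of sketches do better?

### 1.1 Background, notations and computational model

Throughout, $0<\gamma<\xi<1$ and $p:=d+1$, and the number of passes is fixed while $n\to\infty$. We assume that $[A\ b]$ has rank $p$, since one sketch solves a consistent system exactly. The loss is
$$\mathcal L(x):=\|A(x-x^*)\|^2/\|Ax^*-b\|^2 .$$
We write $e$ for the last basis vector of $\mathbb R^p$, and $o_P(1)$ for a term that vanishes in probability.

**Sketching schemes.** We identify a sketch with its row space. A *scheme* is a sequence of subspaces $\mathcal S_1,\dots,\mathcal S_T$ of $\mathbb R^n$, possibly random but independent of the data. The number of steps $T$ is an arbitrary constant. The *size* of the scheme is $\max_s\dim\mathcal S_s$. Its *length* is the number of new rows acquired after the first sketch,
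$$\sum_{s=2}^T\big(\dim(\mathcal S_{s-1}+\mathcal S_s)-\dim\mathcal S_{s-1}\big).$$
Bounds on the size and length are required for every realization. A *pass* means $n-m$ new rows, which is the number needed to complete a sketch to a basis.

**Solvers.** At step $s$, a solver sees the current sketch of the data and appends a message to a transcript. The message is any measurable function of that sketch, the earlier messages and free random bits. The transcript has $o(d^2)$ bits, and together with the random bits it determines the output. Some such limit is needed: with $d^2$ writable numbers, one could accumulate $A^\top A$ in one pass, which is the computation that sketching is meant to avoid.

**Preconditioned solvers.** Suppose that all the $\mathcal S_s$ contain a subspace $\mathcal S_0$ of dimension $m_0$, with $m_0/n\to\xi_0>\gamma$. Let $S_0$ and $S_\perp$ have orthonormal rows spanning $\mathcal S_0$ and its complement. Let $x_0$ minimize $\|S_0(Ax-b)\|$, and let $\sigma_0$ be the minimum. Put $R=O(A^\top S_0^\top S_0A)^{1/2}$, where $O$ is an independent Haar orthogonal matrix. The preconditioned data are
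$$B':=S_\perp\big[\,AR^{-1},\ (b-Ax_0)/\sigma_0\,\big].$$
A *preconditioned solver* works on $B'$ and outputs a vector $y$, which stands for $x=x_0+\sigma_0R^{-1}y$. The rotation $O$ has no effect on methods that are independent of the basis, such as (1), conjugate gradients or LSQR.

We treat two kinds of access.

* **Model E (exact reads, fixed order).** Here $m_0=m$. The solver makes $t$ passes over the rows of $B'$ in a fixed order, and carries $o(d^2)$ bits from one row to the next.
* **Model N (noisy reads, any scheme).** At step $s$ the solver sees $P_s(B'+\theta Z_s/\sqrt n)$, where $P_s$ projects onto $S_\perp\mathcal S_s$. The $Z_s$ are independent standard Gaussian matrices, and the constant $\theta>0$ is arbitrarily small.

Our bounds do not depend on $\theta$. They therefore also hold at $\theta=0$ for any method whose error is continuous under such perturbations, uniformly in $n$.

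### 1.2 Overview of the results

Define
$$K(u):=\rho\,\frac{u(1-\xi)}{\xi-\gamma+u(1-\xi)},\qquad 0\le u\le1 .$$
Thus $K(1)=\rho_h$. More generally, $K(u)$ is the rate of [4] for a problem with only $m+u(n-m)$ rows. Let $\varepsilon$ be the bounded solution of the renewal equation
$$\varepsilon(t)=\int_0^1\varepsilon(t-u)\,dK(u)\quad(t\ge0),\qquad\varepsilon(t)=1\quad(t<0),\tag{2}$$
and set
$$\mathcal L^*(t):=\frac{\varepsilon(t)}{(1-\gamma)(1-\varepsilon(t))}.$$
Explicitly,
$$\varepsilon(t)=\mathbb P(U_1+\dots+U_J>t),\tag{3}$$
where $\mathbb P(J\ge j)=\rho_h^j$, the $U_i$ have distribution function $K/\rho_h$, and all variables are independent. In particular, $\varepsilon$ is non-increasing, and it is continuous in $(\xi,t)$ for $t\ge0$.

1. No preconditioned solver has worst-case loss below $\mathcal L^*(t)$, in either model (Theorem 1).
2. Algorithm 1 attains $\mathcal L^*(t)$ on every instance as its number of blocks grows (Theorem 2). It uses one Haar transform. A randomized Hadamard transform gives the same error whenever the resulting sketch is not nearly singular. Hence, in Model N, nothing is gained by refreshing part of the sketch, changing its distribution or reshuffling the rows.
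3. The optimal rate $r_*$ is smaller than $\rho_h$. When $\gamma\to0$ with $\rho$ fixed, $r_*\sim\gamma/\log(1/\gamma)$, whereas $\rho_h\to\rho$ (Theorem 3).
4. With noisy reads, this asymptotic rate remains optimal for solvers that see raw sketches and may refresh them entirely (Theorem 4).

### 1.3 Other related work

Epperly and Webber [5] proved that Haar sketches are minimax optimal for sketch-and-solve. The limit of their formula is $\mathcal L^*(0)$. Refreshed sketches are analyzed in [6, 7] for specific updates, with cost counted per iteration. We count every new row instead.

It is known that incremental methods can improve on the rate $d/m$. Dereziński [8] obtains a contraction $\tilde O(d/n)$ per constant number of passes from a preconditioner of constant accuracy; see also [9]. We give the exact optimum and its dependence on $m$. Like Finito [10], our algorithm averages stale iterates.

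Memory lower bounds for regression are known for one pass [11] and for fresh samples [12, 13]. Lower bounds without a span assumption are known in matrix-vector models [14, 15, 16], and for general first-order methods on i.i.d. designs [17]. These works do not give the optimal error of a solver that holds a sketch.

Our induction over the steps follows the pattern of pointer chasing [18]. The operators of Section 2 are close to the creation and annihilation operators of free Meixner states [19], and we derive their properties from a Schwinger–Dyson equation [20]. Formula (3) and the bounds in Theorem 3(a) are classical renewal theory [21].

## 2 Optimal solver for a given sketch size

We first put the problem in a normal form. Let $\mathsf T(m_0,N)$ be the law of the $N\times p$ matrix $B$ whose rows, given a Wishart matrix $\Omega\sim\mathcal W_p(m_0+1,I)$, are i.i.d. $\mathcal N(0,\Omega^{-1})$. Its density is proportional to $\det(H)^{-(m_0+N+1)/2}$, where
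$$H:=I+B^\top B .$$

**Lemma 1.** *Suppose that the law of $[A\ b]$ is invariant under left multiplication by orthogonal matrices. Then $B'$ has the law of $B\operatorname{diag}(I_d,\beta^{-1/2})$, where $B\sim\mathsf T(m_0,n-m_0)$ and $\beta\sim\mathrm{Beta}(\frac{m_0-d}2,\frac{d+1}2)$ are independent.*

*Moreover, for any $\beta>0$, if $B=B'\operatorname{diag}(I_d,\sqrt\beta)$ and $z=(-\sqrt\beta\,y,1)$, then*
$$\mathcal L(x_0+\sigma_0R^{-1}y)=\frac{z^\top Hz-(e^\top H^{-1}e)^{-1}}{(e^\top H^{-1}e)^{-1}-1+\beta}.\tag{4}$$

The proof is in Appendix B.1. The task is thus to approximate $H^{-1}e$ up to scale. The analysis in [4] uses polynomials in one matrix. We need polynomials in all the matrices that the sketches produce.

**The limit space.** Let $B\sim\mathsf T(m_0,N)$, and put
$$c=\lim\frac d{m_0-d},\qquad\rho_0=\frac c{1+c},\qquad a=\lim\frac N{m_0-d},\qquad h=1+a .$$
Fix finitely many sequences of deterministic $N\times N$ orthogonal projectors, including $I$. Pass to a subsequence along which $a_L:=\lim\operatorname{tr}L/(m_0-d)$ exists for every product $L$ of them. Each such $L$ gives a letter $w_L$. For a non-commutative polynomial $y$ in these letters, let $y(B)$ be its value at $w_L=B^\top LB$, and let $y[B]:=y(B)e$.

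We use two standard facts [20, 22]. First, $\|B\|$ is bounded by a constant with probability tending to one, and each of its moments stays bounded. Second, by asymptotic freeness, $p^{-1}\operatorname{tr}y(B)$ converges in probability, and hence in every $L^k$, to a constant $\tau(y)$. Since the law of $B$ is invariant under right rotations, $e^\top y(B)e$ has the same limit.

Let $\mathcal H$ be the Hilbert space obtained from the polynomials with the inner product $\langle x,y\rangle=\lim x[B]^\top y[B]$. We write $e$ for the constant polynomial. The letters act boundedly by left multiplication, and $H=1+w_I\succeq1$. Put
$$\langle x,y\rangle_H=\langle x,Hy\rangle,\qquad z^*=H^{-1}e .$$
Writing $B=G\Omega^{-1/2}$ with $G$ standard Gaussian gives $\operatorname{tr}H^{-1}=\operatorname{tr}\Omega(\Omega+G^\top G)^{-1}$. By exchangeability of the Gaussian rows,
$$\|z^*\|_H^2=\lim\frac{m_0}{m_0+N}=\frac{1+c}{h+c}.$$

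Let $D$ be one of the projectors, with $a_D>0$. For a word $y$, define
$$\Phi_Dy=-\frac1{a_D}\sum_{y=Xw_LX'}\tau(w_{LD}HX)\,X',\qquad G_Dy=-\sum_{y=Xw_LX'}\tau(HX)\,w_{DL}X',$$
$$\delta_Dy=h\,w_Dy-a_DHy+c\,G_Dy,\qquad\Psi_Dy=y-\frac{\delta_Dy}{c\,a_D}.$$
The sums run over the positions of the letters of $y$, and the definitions extend linearly. For projectors $D_1,\dots,D_q$, we replace the subscript $D_l$ by $l$.

**Lemma 2.** *The operators $\Phi_D$ and $\Psi_D$ extend boundedly to $\mathcal H$ and are adjoint for $\langle\cdot,\cdot\rangle_H$. Also, $\Phi_Dz^*=z^*$.*

*Let $D_1,\dots,D_q$ be mutually orthogonal, with $a_l>0$ and $\sum_la_l=a$. Then*
$$\Phi_k\Psi_l=\frac{h^2}{\rho_0}\Big(\frac{\mathbf 1_{k=l}}{a_l}-\frac1h\Big)I,\tag{5}$$
*and every $u\in\mathcal H$ satisfies*
$$\|u\|_H^2\ge\frac{\langle u,e\rangle_H^2}h+\mathcal Q(\Phi_1u,\dots,\Phi_qu),\tag{6}$$
*where*
$$\mathcal Q(u_1,\dots,u_q):=\frac{\rho_0}{h^2}\Big(\sum_la_l\|u_l\|_H^2+\Big\|\sum_la_lu_l\Big\|_H^2\Big).$$
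*Equality holds in (6) on the subspace $\mathbb Re+\sum_l\Psi_l\mathcal H$, which contains $z^*$.*

We prove this in Appendix B.2. The kernel $K$ comes from the following minimization.

**Lemma 3.** *Let $Q_1\supseteq\dots\supseteq Q_q$ be closed subspaces of $\mathcal H$. Let $\zeta_l$ be the $H$-orthogonal projection of $\zeta\in\mathcal H$ onto $Q_l$, and put $\zeta_{q+1}=0$. Set $\alpha_j=a_1+\dots+a_j$ and $h_j=h/(1+\alpha_j)$. Then*
$$\min_{\chi_l\in Q_l}\mathcal Q(\zeta-\chi_1,\dots,\zeta-\chi_q)=\sum_{l=1}^q\Big(\frac{\rho_0}{1+\alpha_{l-1}}-\frac{\rho_0}{1+\alpha_l}\Big)\|\zeta-\zeta_l\|_H^2,$$
*and the minimizer is $\chi_l=\sum_{j\ge l}h_j(\zeta_j-\zeta_{j+1})$.*

*Proof.* Put $Q_0=\mathcal H$, $Q_{q+1}=\{0\}$ and $\zeta_0=\zeta$. The problem splits over the $H$-orthogonal layers $Q_j\ominus Q_{j+1}$. On layer $j$, the vector $\zeta$ has component $v_j=\zeta_j-\zeta_{j+1}$. The component $u_l$ of $\zeta-\chi_l$ is free for $l\le j$ and equals $v_j$ for $l>j$.

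Stationarity gives $u_l=-\sum_ka_ku_k$ for $l\le j$, that is, $u_l=(1-h_j)v_j$. The value on this layer is $\rho_0\big(\frac1{1+\alpha_j}-\frac1h\big)\|v_j\|_H^2$. Summation by parts concludes. ∎

### 2.1 The lower bound

The following notion covers both access models. Fix projectors $P_1,\dots,P_T$ from our family, and a partition of the steps into classes on which $P_s$ is constant. A *protocol* is a solver that sees, at step $s$,
$$O_s=P_s(B\Gamma+Z_s\Xi).$$
The standard Gaussian matrices $Z_s$ are equal within a class and independent across classes. The $p\times p$ matrices $\Gamma$ and $\Xi$ belong to the solver's free randomness, which is independent of $B$ and of the $Z_s$. We require that $\Xi$ be invertible and that each moment of $\|\Gamma\Xi^{-1}\|/\sqrt n$ stay bounded.

**Lemma 4.** *There are closed subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_T$ of $\mathcal H$, depending only on the projectors and the classes, with the following properties.*

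*(i) If a protocol outputs a unit vector $v$, then $\limsup\mathbb E(v^\top y[B])^2\le\|\mathrm{proj}_{V_T}y\|^2$ for every polynomial $y$.*

*(ii) If $0\le k\le s$ and $DP_j=0$ for all $k<j\le s$, then $\Phi_DV_s\subseteq V_k$.*

This is the central step, and its proof is in Appendix B.3. Informally, $V_s$ contains everything a solver can compute by step $s$. Property (ii) says that rows not seen since step $k$ can only have been applied to vectors available at step $k$.

**Lemma 5.** *Let $\zeta\ne0$ satisfy $\Phi_D\zeta=\lambda\zeta$ for all $D$, and put $\varepsilon_s=\operatorname{dist}_H(\zeta,V_s)^2/\|\zeta\|_H^2$. Fix $s\ge1$. For $1\le k\le s$, let $F_k$ be the sum of the ranges of $P_k,\dots,P_s$, and let $F_0=\mathbb R^N$. Let $k(\alpha)$ be the largest $k$ with $\lim\dim F_k/(m_0-d)\ge\alpha$. Then*
$$\varepsilon_s\ge\lambda^2\int_0^a\varepsilon_{k(\alpha)}\,\frac{\rho_0\,d\alpha}{(1+\alpha)^2}.$$

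*Proof.* Put $F_{s+1}=\{0\}$, and let $D_k$ project onto $F_k\ominus F_{k+1}$. We include these finitely many projectors in our family from the start, and ignore those with $a_{D_k}=0$. For $z\in V_s$, Lemma 4(ii) gives $\Phi_{D_k}(\zeta-z)\in\lambda\zeta+V_k$. Apply (6) to $\zeta-z$, and then apply Lemma 3 to $\lambda\zeta$ and the chain $V_s\supseteq\dots\supseteq V_0$. ∎

**Theorem 1.** *Let $[A\ b]$ be any matrix of rank $p$ multiplied on the left by a Haar orthogonal matrix. Consider a preconditioned solver that either makes $t$ passes in Model E, or uses a scheme of size at most $m$ and length at most $t(n-m)$ in Model N. Then its output satisfies*
$$\mathcal L(\widehat x)\ge\mathcal L^*(t)-o_P(1).$$

The proof is in Appendix A.1. By averaging, every solver also has deterministic instances on which this bound holds.

### 2.2 The optimal algorithm

We now take $m_0=m$, so that $\rho_0=\rho$ and $a=(1-\xi)/(\xi-\gamma)$. The rows outside the sketch are split into $q$ blocks, which are read cyclically. At step $s$, the *age* of block $l$ is the $k\in\{1,\dots,q\}$ such that $l\equiv s-k+1\pmod q$.

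Put $h_j=h/(1+ja/q)$. For a sequence $v=(v_s)$ of vectors, define
$$F_{k,s}[v]=v_{s-q}+\sum_{j=k}^{q-1}h_j\,(v_{s-j}-v_{s-j-1}),\qquad\bar F_s[v]=\frac aq\sum_{k=1}^qF_{k,s}[v].$$

> **Algorithm 1: Incremental Heavy-ball method.**
>
> **Input:** data $A,b$, sketch size $m$, number of blocks $q$.
>
> 1. Apply a random orthogonal transform to $[A\ b]$. Use $m$ rows as the sketch, and compute $x_0,\sigma_0,R$.
> 2. Let $B_1,\dots,B_q$ be the row blocks, of equal size, of $B=B'\operatorname{diag}(I_d,\sqrt{1-\rho})$. They are applied implicitly.
> 3. Set $z_0=e/h$ and $g_{l,0}=0$. All vectors with a negative time index are zero.
> 4. For $s=1,2,\dots$, read the block $i$ of age $1$, and cache $B_i^\top B_iz_{s-j}$ for $j=1,\dots,q$. For each block $l$, of age $k$, set
> $$g_{l,s}=(1-\rho)\,B_l^\top B_lF_{k,s}[z]+\frac\rho h\big(F_{k,s}[g_l]+\bar F_s[g_l]\big).$$
> Then set
> $$z_s=\frac1h\Big(e+\bar F_s[z]-\sum_lg_{l,s}\Big).$$
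> 5. Return $x_s=x_0-\sigma_0R^{-1}(z_s)_{1:d}\big/\big(\sqrt{1-\rho}\;e^\top z_s\big)$.

The product $B_l^\top B_lF_{k,s}[z]$ is a combination of cached vectors, so each step reads only one block. For $q=1$, eliminating $g$ gives the Heavy-ball method with step size $(1-\rho)/h$ and momentum $\rho_h$. These are the limiting parameters in [4].

Let $\varepsilon_{q,s}=1$ for $s<0$, and for $s\ge0$ let
$$\varepsilon_{q,s}=\sum_{k=1}^q\Big(K\big(\tfrac kq\big)-K\big(\tfrac{k-1}q\big)\Big)\varepsilon_{q,s-k}.\tag{7}$$

**Theorem 2.** *Fix $q$, $s$ and any sequence of instances.*

*(a) With a Haar transform,*
$$\mathcal L(x_s)=\frac{\varepsilon_{q,s}}{(1-\gamma)(1-\varepsilon_{q,s})}+o_P(1).$$
*For $s=\lfloor qt\rfloor$, the leading term tends to $\mathcal L^*(t)$ as $q\to\infty$.*

*(b) Use instead the transform of [4]: a random permutation, random signs, and the Walsh–Hadamard matrix. Assign each row independently to the sketch with probability $\xi$, and to each block with probability $(1-\xi)/q$. Let $U$ be an orthonormal basis of the range of $[A\ b]$. Then, for every $\kappa>0$, the formula in (a) holds on the event $U^\top S_0^\top S_0U\succeq\kappa I$.*

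Part (a) is proved in Appendix A.2, and part (b) in Appendix C. The event in (b) is the usual embedding requirement, and we do not estimate its probability. See [23] for a Hadamard embedding with $m=O(d)$.

### 2.3 Rates of convergence

Let $r_*\in(0,1)$ be the unique solution of
$$\int_0^1r_*^{-u}\,dK(u)=1 .$$

**Theorem 3.** *(a) We have $r_*<\rho_h$, and $r_*^{t+1}\le\varepsilon(t)\le r_*^t$ for all $t\ge0$.*

*(b) If $\gamma\to0$ with $\rho$ fixed, then $r_*\log(1/r_*)\sim\gamma$.*

*Proof.* (a) The first claim follows from $\int\rho_h^{-u}dK(u)<1$. The functions $r_*^{t+1}$ and $r_*^t$ satisfy the integral equation in (2), and they enclose $\varepsilon$ on $[-1,0)$. The equation is a monotone contraction, so they enclose it everywhere.

(b) Write $K(u)=ku/(u+\eta)$ and $\lambda=\log(1/r_*)$. Here $\eta\to0$ and $k$ has a limit in $(0,1)$. The defining equation gives
$$\int_0^1\frac{\exp(\lambda u)-1}{(u+\eta)^2}\,du\sim\frac{1-k}{k\eta}.$$
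For bounded $\lambda$ the integral is $O(\log(1/\eta))$, so $\lambda\to\infty$. The part over $[\frac12,1]$ is then asymptotic to $\exp(\lambda)/\lambda$, which must be $O(1/\eta)$. The remaining part is at most $\lambda\exp(\lambda/2)\log(1+1/\eta)=o(1/\eta)$. Hence $r_*\log(1/r_*)\sim k\eta/(1-k)\sim\gamma$. ∎

A solver that sees raw sketches might exploit the coordinates of $A$, or discard its preconditioner. The next result limits what this can bring. Define $r_-\in(0,1)$ by
$$\int_\xi^1r_-^{-(\mu-\xi)/(1-\xi)}\,\frac{d\mu}{\mu^2}=\frac1\gamma+\frac1\xi-2 .$$

**Theorem 4.** *For every $r\in(0,r_-)$, there are a constant $c_r>0$ and a distribution of instances, with singular values of order one, such that the following holds for all $t\ge0$ and $\theta>0$. Take any scheme of size at most $m$ and length at most $t(n-m)$, and let $P_s$ project onto $\mathcal S_s$. Then any solver that sees $P_s([A\ b]+\theta Z_s/\sqrt n)$ at step $s$ has*
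$$\mathcal L(\widehat x)\ge c_r\,r^t-o_P(1).$$
*Moreover, $r_-/r_*\to1$ as $\gamma\to0$ with $\rho$ fixed.*

The proof is in Appendix A.3. Table 1 evaluates the three rates at the aspect ratios used in the experiments of [4].

**Table 1.** Rates per pass for $\gamma=0.2$, to two significant digits.

| | $\xi=0.22$ | $\xi=0.4$ | $\xi=0.7$ |
|---|---|---|---|
| Best method of the form (1), $\rho_h$ | 0.89 | 0.38 | 0.11 |
| Best preconditioned solver, $r_*$ | 0.25 | 0.077 | 0.021 |
| Lower bound for raw sketches, $r_-$ | 0.11 | 0.062 | 0.020 |

### 2.4 Complexity analysis

With the Hadamard transform, the setup costs $O(nd\log n+md^2)$. A pass of Algorithm 1 costs $O(qnd+q^2d^2+q^3d)$ operations. Blocks can be processed row by row, and the algorithm keeps $O(q^2d)$ numbers besides the preconditioner. For fixed $q$ and $s$, it is a finite linear recurrence with bounded operators. It therefore tolerates small noise, and $O(\log d)$ bits per number suffice.

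The algorithm thus belongs to Model E. As a scheme, it has size $m+(n-m)/q$, and the excess is immaterial as $q\to\infty$ because $\varepsilon$ is continuous. Theorems 1 and 2 therefore identify $\mathcal L^*(t)$ as the minimax loss in both models. As $\epsilon\to0$, the optimal number of passes for loss $\epsilon$ is
$$\frac{\log(1/\epsilon)}{\log(1/r_*)}+O(1).$$
This optimality concerns access to the data. Each row is multiplied by $q$ vectors, and we make no claim about the optimal number of arithmetic operations.

## A Proofs of the main results

### A.1 Proof of Theorem 1

It suffices to treat deterministic schemes, and to prove the bound along a further subsequence of any subsequence. We may thus assume that all the limits below exist.

**Model N.** By Lemma 1, the solver is a protocol with singleton classes, $\Gamma=\operatorname{diag}(I_d,\beta^{-1/2})$ and $\Xi=\theta I/\sqrt n$. Let $t_s$ be the limiting length of the first $s$ steps, in passes. Take $\zeta=z^*$ and $\lambda=1$ in Lemma 5. We show by induction that $\varepsilon_s\ge\varepsilon(t_s)$.

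Substitute $\alpha=(\mu-\xi_0)/(\xi_0-\gamma)$, so that $\mu$ counts all rows, including those of $\mathcal S_0$, as a fraction of $n$. Lemma 5 becomes
$$\varepsilon_s\ge\int_{\xi_0}^1\varepsilon_{k(\alpha)}\,\frac{\gamma(1-\rho_0)}{(\mu-\gamma)^2}\,d\mu .$$

For $\mu\le\xi$ we use $\varepsilon_{k(\alpha)}\ge\varepsilon_s$. This range has mass $1-\frac{1-\rho_0}{1-\rho}$.

Now let $\mu=\xi+u(1-\xi)$ with $u>0$, and write $k=k(\alpha)$. If $k\ge1$, the limiting dimension of $\mathcal S_k+\dots+\mathcal S_s$, divided by $n$, is at most $\xi+(t_s-t_k)(1-\xi)$. Hence either $k=0$ or $t_k\le t_s-u$. In both cases $\varepsilon_k\ge\varepsilon(t_s-u)$, by $\varepsilon_0=1$ or by induction. Rearranging gives
$$\varepsilon_s\ge\int_\xi^1\varepsilon(t_s-u)\,\frac{\gamma(1-\rho)}{(\mu-\gamma)^2}\,d\mu=\int_0^1\varepsilon(t_s-u)\,dK(u)=\varepsilon(t_s).$$
In particular, $\varepsilon_T\ge\varepsilon(t)$.

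Let $z_V$ be the $H$-orthogonal projection of $z^*$ onto $V_T$. Then $e-Hz_V\perp V_T$ and $\|z_V\|_H^2=\xi_0(1-\varepsilon_T)$. Let $\widehat z$ be the vector associated with the output in Lemma 1, so that $e^\top\widehat z=1$. Since $H\succeq I$, every polynomial $z$ satisfies
$$1\le\Big(\|z[B]\|_H+\frac{|\widehat z^\top(e-Hz)[B]|}{\|\widehat z\|}\Big)\|\widehat z\|_H.\tag{8}$$
Let $n\to\infty$ and then $z\to z_V$. By Lemma 4(i), the second term in the parentheses vanishes in $L^2$. Hence
$$\widehat z^\top H\widehat z\ge\frac1{\xi_0(1-\varepsilon(t))}-o_P(1).$$
In (4) we have $e^\top H^{-1}e\to\xi_0$ and $\beta\to1-\rho_0$, so the denominator tends to $(1-\gamma)/\xi_0$. This gives the claim.

**Model E.** We show that the exact data can be represented as a noisy copy of a matrix with the same law. Let $\mathbf\Omega\sim\mathcal W_{2p}(m+1+p,I)$, and let $[B\ B_2]$ have conditionally i.i.d. $\mathcal N(0,\mathbf\Omega^{-1})$ rows. The Schur complement $\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$ has law $\mathcal W_p(m+1,I)$ and is independent of $(\Omega_{12},\Omega_{22})$ [24, Theorem 3.2.10]. Hence $B\sim\mathsf T(m,N)$ is independent of $(\Omega_{12},\Omega_{22})$, and
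$$B_2=-B\Omega_{12}\Omega_{22}^{-1}+Z\Omega_{22}^{-1/2}$$
with an independent standard Gaussian matrix $Z$.

By rotation invariance, both $B_2$ and $\widetilde B=B\cos\theta+B_2\sin\theta$ have law $\mathsf T(m,N)$. Moreover, $\widetilde B=B\Gamma+Z\Xi$, where
$$\Gamma=\cos\theta\,I-\sin\theta\,\Omega_{12}\Omega_{22}^{-1},\qquad\Xi=\sin\theta\,\Omega_{22}^{-1/2}.$$
These matrices satisfy $\|\Gamma\Xi^{-1}\|\le2\|\mathbf\Omega\|^{1/2}/\sin\theta$.

Run the solver on $\widetilde B\operatorname{diag}(I_d,\beta^{-1/2})$. Cut the rows into $q$ equal consecutive blocks, and record the memory after each block. This is a protocol whose classes are the visits to a given block.

The joint law of $\widetilde B$ and the output does not depend on $\theta$, and neither does $V_T$. For each polynomial $y$, we have $\|y[\widetilde B]-y[B]\|_{L^2}=O(\theta)$. Letting $\theta\to0$ shows that Lemma 4(i) holds with $\widetilde B$ in place of $B$.

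The argument for Model N now applies, with size $m+(n-m)/q$ and length at most $t(n-m)$. We conclude by letting $q\to\infty$ and using the continuity of $\varepsilon$. ∎

### A.2 Proof of Theorem 2(a)

By Lemma 1, the matrix $B$ of the algorithm differs by $o_P(1)$ in operator norm from a matrix with law $\mathsf T(m,n-m)$. Let $D_l$ be the coordinate projectors onto the blocks, so that $a_l=a/q$ and $H=1+\sum_lw_l$. We construct optimal polynomials $z_s$, and then check that the algorithm computes them.

For $\chi=(\chi_1,\dots,\chi_q)$, put $\bar\chi=\sum_la_l\chi_l$ and
$$z(\chi)=\frac eh+\frac\rho{h^2}\sum_la_l\Psi_l(\chi_l+\bar\chi).$$
By (5), $\Phi_lz(\chi)=\chi_l$. Since $\Phi_le=0$, we also have $\langle z(\chi),e\rangle_H=1$.

Set $\mathcal K_s=\{0\}$ for $s<0$. For $s\ge0$, let $\mathcal K_s$ be the span of the vectors $z(\chi)$ with $\chi_l\in\mathcal K_{s-k}$, where $k$ is the age of block $l$ at step $s$. These spaces are finite-dimensional. They increase with $s$, because $s-k$ is non-decreasing for each block.

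For $z\in\mathcal K_s$, inequality (6) is an equality at $u=z^*-z$. Its first term vanishes when $z=z(\chi)$. By Lemma 3 and induction, the $H$-orthogonal projection of $z^*$ onto $\mathcal K_s$ is therefore
$$z_s=z(\chi),\qquad\chi_l=F_{k,s}[z],$$
and its relative squared error satisfies (7).

Expand $\Psi_l$, using $\rho/c=1-\rho$ and $H\bar\chi-\sum_lw_l\bar\chi=\bar\chi$. This gives
$$h\,z_s=e+\bar\chi-\sum_l\Big[(1-\rho)w_l\chi_l+\frac\rho hG_l(\chi_l+\bar\chi)\Big].\tag{9}$$
On the other hand, every word $y$ in $w_1,\dots,w_q$ satisfies
$$hy-\sum_la_l\Phi_ly=\sum_{y=XX'}\tau(HX)X'=\langle y,e\rangle_H\,e-\sum_lG_ly .$$
Indeed, the left side groups the middle sum by the last letter of $X$, and the right side groups it by the first letter of $X'$. Applied to $z_s$, this identity gives
$$h\,z_s=e+\bar\chi-\sum_lG_lz_s.\tag{10}$$

The words in $w_1,\dots,w_q$ are linearly independent in $\mathcal H$. This follows by induction on the degree: if a polynomial $y$ has degree $j\ge1$, then some $\Phi_ly$ has degree exactly $j-1$, by (13) below. We may therefore equate the terms beginning with $w_l$ in (9) and (10). This shows that $g_{l,s}:=G_lz_s$ and $z_s$ obey the recurrence of Algorithm 1.

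Finally, $\langle e,z_s\rangle=\|z_s\|_H^2=\xi(1-\varepsilon_{q,s})$, so (4) gives the stated loss. In the notation of (3),
$$\varepsilon_{q,s}=\mathbb P\Big(\sum_{i\le J}\lceil qU_i\rceil>s\Big).$$
Hence $\varepsilon_{q,\lfloor qt\rfloor}\to\varepsilon(t)$. ∎

### A.3 Proof of Theorem 4

Take $[A\ b]=B\sim\mathsf T(m_0,n)$, where $m_0$ is now only a parameter of the distribution. Thus $a>0$ is free and $c=a\gamma$. The operator $W=w_I$ has spectrum bounded away from zero, and the target is $\zeta=W^{-1}e$.

Invariance under left rotations gives $\tau(w_DHW^i)=(a_D/a)\,\tau(HW^{i+1})$. Let $\nu$ be the spectral law of $W$. For a polynomial $g$, the definition of $\Phi_D$ then gives
$$\Phi_D\,g(W)e=-\frac1a\int x(1+x)\,\frac{g(W)-g(x)}{W-x}\,e\;d\nu(x).$$
Approximating $1/x$ in $C^1$ on an interval containing the spectrum yields $\Phi_D\zeta=(h/a)\zeta$.

Apply Lemma 5 with $\lambda=h/a$ and $\alpha=a\mu$. The kernel has distribution function
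$$K_a(\mu)=\frac{h^2}{a^2}\cdot\frac{a\gamma}{1+a\gamma}\cdot\frac{a\mu}{1+a\mu},$$
and total mass $K_a(1)=\gamma(1+a)/(1+a\gamma)<1$. The induction of Appendix A.1 bounds $\varepsilon_T$ below by the solution of (2) for the kernel $dK_a(\mu)/(1-K_a(\xi))$ on $[\xi,1]$. As in Theorem 3(a), we get $\varepsilon_T\ge r_a^{t+1}$, where $r_a$ is the rate of that kernel.

As $a\to\infty$, the density of this kernel converges uniformly to $\mu^{-2}(1/\gamma+1/\xi-2)^{-1}$. Hence $r_a\to r_-$, and we fix $a$ with $r_a>r$.

The norms $\|\cdot\|_W$ and $\|\cdot\|_H$ are equivalent. So the relative squared $W$-distance $\varepsilon'$ from $\zeta$ to $V_T$ is at least $c_rr^t$. For $\widehat z=(-\widehat x,1)$, we have
$$\mathcal L(\widehat x)=\|B\widehat z\|^2\;e^\top(B^\top B)^{-1}e-1 .$$
Repeat (8) with $W$ in place of $H$, which only multiplies its vanishing term by a constant. This gives $\mathcal L(\widehat x)\ge\varepsilon'-o_P(1)$.

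In the variable $u$, the limiting kernel is $ku/(u+\eta)$ with $\eta=\xi/(1-\xi)$ and $k\to\rho/(1+\rho)$ as $\gamma\to0$. The proof of Theorem 3(b) gives $r_-\log(1/r_-)\sim\gamma$, and therefore $r_-\sim r_*$. ∎

## B Proofs of intermediate results

### B.1 Proof of Lemma 1

The law of $B'$ is unchanged by the maps $(A,b)\mapsto(AM,\lambda b+Av)$ with $M$ invertible and $\lambda>0$. These maps include Gram–Schmidt orthonormalization. So all left-invariant laws give the same $B'$, and we may take $[A\ b]$ standard Gaussian.

In that case $RR^\top\sim\mathcal W_d(m_0,I)$, $g=-Rx_0\sim\mathcal N(0,I_d)$ and $\sigma_0^2\sim\chi^2_{m_0-d}$ are independent. Given them, the rows of $B'$ are independent copies of
$$\big(v,\ (g^\top v+\omega)/\sigma_0\big),\qquad v\sim\mathcal N(0,(RR^\top)^{-1}),\quad\omega\sim\mathcal N(0,1).$$
By the Bartlett decomposition of $\Omega$, the law $\mathsf T(m_0,N)$ has the same description, with $\sigma_0^2$ replaced by $\Omega_{pp}\sim\chi^2_{m_0+1}$. Since $\beta\,\Omega_{pp}\sim\chi^2_{m_0-d}$, the first claim follows.

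For (4), note that
$$\|Ax-b\|^2=\sigma_0^2\big(1+\|y\|^2+\|B'(-y,1)\|^2\big)=\frac{\sigma_0^2}\beta\,(z^\top Hz-1+\beta).$$
The minimum of $z^\top Hz$ subject to $e^\top z=1$ is $(e^\top H^{-1}e)^{-1}$. ∎

### B.2 Proof of Lemma 2

**A divergence formula.** Let $y$ be a polynomial and put $r=Hy[B]$. Let $v$ be a word in the matrices $B^\top LB$ applied to $e$. We allow one constant matrix of norm at most one to be inserted in this word. Consider the vector field
$$F(B)=DBv\,r^\top .$$
Differentiating the displayed letter of $X(B^\top LB)X'e$ with respect to $B_{ij}$ gives
$$Xe_j\,(LBX'e)_i+XB^\top Le_i\,(X'e)_j .$$
The divergence of $F$ therefore has the following contributions, where $O(1)$ denotes a term with bounded moments.

* The explicit factor $B$ gives $\operatorname{tr}(D)\,v^\top r$.
* Each letter of $r$ gives $\operatorname{tr}(X)\,v^\top B^\top DLBX'e+O(1)$.
* Each letter of $v$ gives $\operatorname{tr}(B^\top LDBX)\,r^\top X'e+O(1)$.

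The density $\pi$ of $B$ satisfies $\nabla\log\pi=-(m_0+N+1)BH^{-1}$. The letter contained in the factor $H$ of $r$ contributes $p\,v^\top B^\top DBy[B]$. Since $(m_0+N+1-p)/(m_0-d)\to h$, we obtain
$$\frac{\operatorname{div}F+\langle F,\nabla\log\pi\rangle}{m_0-d}=-v^\top(\delta_Dy)[B]+\sum_{v=Xw_LX'e}\frac{\operatorname{tr}(B^\top LDBX)}{m_0-d}\,r^\top X'e+o_{L^1}(1).\tag{11}$$

For large $n$, both $\pi F$ and its divergence are integrable, so the left side has mean zero. Put $E_Dx=\sum_{x=Xw_LX'}\tau(w_{LD}X)X'$. In the limit, we get
$$\langle x,\delta_Dy\rangle=c\,\langle E_Dx,y\rangle_H\tag{12}$$
for all polynomials $x,y$.

**Low moments.** Taking $x=y=e$ in (12) gives $h\tau(w_D)=a_D\tau(H)$. The case $D=I$ yields $\tau(H)=h$, and so $\tau(w_D)=a_D$.

Taking $x=He$ and $y=e$ gives $h\tau(Hw_D)-a_D\tau(H^2)=ca_Dh$. The case $D=I$ yields $\tau(H^2)=h(h+ca)$, and so $\tau(Hw_D)=a_Dh(1+c)$. Consequently, modulo polynomials of degree less than $\deg y$,
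$$\Phi_k(w_ly)=-\mathbf 1_{k=l}\,h(1+c)\,y,\qquad\Phi_k(Hy)=-h(1+c)\,y.\tag{13}$$

**Adjointness and boundedness.** The definitions give $E_DHx=a_D(x-\Phi_Dx)$. Replacing $x$ by $Hx$ in (12) shows that $\langle x,\Psi_Dy\rangle_H=\langle\Phi_Dx,y\rangle_H$ for polynomials.

Let $\mathcal H_j$ be the closure of the polynomials of degree at most $j$. For the rest of this proof, orthogonality refers to $\langle\cdot,\cdot\rangle_H$. We first show by induction that both operators are bounded in each fixed degree.

Since $\Phi_D$ lowers the degree, its boundedness in degree $j$ follows by duality from that of $\Psi_D$ in degree $j-1$. Duality then bounds the projection of $\Psi_Dy$ onto $\mathcal H_j$ when $\deg y\le j$. The remaining component of $\Psi_Dy$ is that of $-(hw_D-a_DH)y/(ca_D)$, which is bounded too. Both operators thus extend to every $\mathcal H_j$.

By adjointness, $\Psi_l$ maps $\mathcal H_j\ominus\mathcal H_{j-1}$ into $\mathcal H_{j+1}\ominus\mathcal H_j$. By (13), for $y\in\mathcal H_j$ we have $\Phi_k\Psi_ly=M_{kl}\,y$ modulo $\mathcal H_{j-1}$, where $M_{kl}$ is the scalar in (5). Summing over the layers gives
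$$\langle\Psi_ly,\Psi_ky'\rangle_H=M_{kl}\langle y,y'\rangle_H .$$
The case $k=l$ applies to any single $D$ and proves boundedness on $\mathcal H$. The general case is (5).

**The inequality.** The range of the map $(y_l)\mapsto\sum_l\Psi_ly_l$ is orthogonal to $e$, because $\Phi_le=0$. Also,
$$(M^{-1})_{kl}=\frac{\rho_0}{h^2}\,(a_l\mathbf 1_{k=l}+a_ka_l).$$
So the right side of (6) is the squared norm of the projection of $u$ onto $\mathbb Re+\sum_l\Psi_l\mathcal H$. This proves (6) and its equality case.

By (12), $\langle e,\delta_Dy\rangle=0$. Hence $\langle z^*,\Psi_Dy\rangle_H=\langle z^*,y\rangle_H$, that is, $\Phi_Dz^*=z^*$. At $u=z^*$, the right side of (6) equals
$$\frac1h+\frac{\rho_0a}h\cdot\frac{1+c}{h+c}=\frac{1+c}{h+c}=\|z^*\|_H^2 .$$
Thus $z^*$ lies in the subspace where equality holds. ∎

### B.3 Proof of Lemma 4

Let $Y$ be a sequence of random matrices with $p$ columns whose norms have bounded moments. For a polynomial $y$, put
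$$|y|_Y=\limsup\big(\mathbb E\|Yy[B]\|^2\big)^{1/2}.$$
By Hölder's inequality $|y|_Y=O(\|y\|)$, so this seminorm extends continuously to $\mathcal H$.

A *test at step $s$* is a matrix of norm at most one and rank $o(n)$ that some protocol can output after $s$ steps. Let $\mathcal N_s$ be the set of $y\in\mathcal H$ such that $|y|_Y=0$ for every test at step $s$. The definition ranges over all protocols, and so over all admissible $\Gamma$ and $\Xi$. Put $\mathcal N_0=\mathcal H$ and
$$V_s=\mathcal N_s^\perp .$$
These spaces increase with $s$, since a protocol may stay silent. Property (i) follows by taking the test $Y=v^\top$.

For (ii), fix a protocol with $s$ steps and a test $Y$ that it outputs. All conditional laws below are also conditioned on its free randomness.

**Step 1: the likelihood factorizes.** A given transcript occurs exactly when the observation $O_j$ of each class $j$ lies in a certain set $R_j$. This set depends only on the messages up to the last step of that class. Given $B$, the classes have independent noise. The probability of the transcript is therefore $\prod_j\varphi_j(B)$, where $\varphi_j(B)=\mathbb P(O_j\in R_j\mid B)$.

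For a transcript of positive probability, each $\varphi_j$ is smooth and positive. Define the *score*
$$J_j=\frac{\nabla\log\varphi_j(B)}{m_0-d}.$$
It satisfies $J_j=P_jJ_j$, where $P_j$ is the projector of the class.

**Step 2: if class $j$ is not used after step $k$, then $|r|_{J_j}=0$ for all $r\in\mathcal N_k$.** The idea is that a protocol with less noise can announce the score.

Put $\Xi'=\Xi/\sqrt2$, and split the noise of every class into two independent halves:
$$O_j=O_j'+P_jZ_j''\Xi',\qquad O_j'=P_j(B\Gamma+Z_j'\Xi').$$
With $R_j$ held fixed, let
$$\varphi_j'=\mathbb P(O_j\in R_j\mid O_j'),\qquad\bar Z_j=\mathbb E[Z_j''\mid O_j',\,O_j\in R_j].$$
Differentiating the Gaussian density shows that
$$J_j=\mathbb E[J_j'\mid B,\text{ transcript}],\qquad J_j':=\frac{P_j\bar Z_j(\Gamma\Xi'^{-1})^\top}{m_0-d}.$$
By Jensen's inequality, $|r|_{J_j}\le|r|_{J_j'}$.

Since $\bar Z_j$ is a conditional expectation of a Gaussian matrix, $\|J_j'\|$ has bounded moments. A standard Gaussian vector conditioned on an event of probability $\varphi$ has a mean of squared norm at most $2\log(1/\varphi)$; this follows from Jensen's inequality applied to its moment generating function. The probability of the transcript given all the $O'_j$ is at most $\varphi_j'$. Hence $\mathbb E\|\bar Z_j\|_F^2$ is at most twice the entropy of the transcript, which is $o(n^2)$. Together with the moment bounds, this gives
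$$\mathbb E\|J_j'\|_F^2=o(n).$$

Fix $\Lambda>0$, and let $\eta\to0$ slowly with $n$. Consider the event
$$\|J_j'\|\le\Lambda,\qquad\|J_j'\|_F^2\le\eta^4n .$$
On this event, $J_j'$ has at most $\eta^2n$ singular values above $\eta$. The contractions of that rank have an $\eta$-net, in operator norm, of log-cardinality $O(\eta^2n^2\log(1/\eta))=o(n^2)$. To see this, factor them into two thin contractions and use the volume bound for each factor.

Now consider the protocol that observes the $O'_j$, draws the $Z''_j$ itself, and simulates the original one. At the last step of class $j$ it knows $J_j'$. If the event holds, it announces the net point nearest to $J_j'/\Lambda$, and otherwise it announces zero. This matrix is a test at step $k$, so its seminorm vanishes at $r$.

By Hölder's inequality, the complement of the event contributes to $|r|_{J_j'}$ an amount that tends to zero as $\Lambda\to\infty$. Hence $|r|_{J_j'}=0$.

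**Step 3: integration by parts given the transcript.** Let $y$ be a polynomial and put $x=H\Psi_Dy$. Use the vector field of Appendix B.2 with
$$v=HY^\top Yx[B].$$
Given the transcript, $Y$ is constant and $B$ has density proportional to $\pi\prod_j\varphi_j$. The left side of (11) therefore has mean $-\sum_j\mathbb E\langle F,J_j\rangle$.

On the right side of (11), each letter of $x$ gives a normalized trace that contains $Y^\top Y$. These terms vanish, because $Y$ has rank $o(n)$. The letter in the leading factor $H$ gives $ca_D\,x[B]^\top Y^\top YHy[B]$. Since $ca_DHy-H\delta_Dy=ca_Dx$, we obtain
$$ca_D\,\mathbb E\|Yx[B]\|^2=-\sum_j\mathbb E\big[v^\top B^\top DJ_j\,Hy[B]\big]+o(1).$$
For classes used after step $k$, we have $DJ_j=DP_jJ_j=0$. The Cauchy–Schwarz inequality now gives
$$|H\Psi_Dy|_Y^2\le\text{const}\cdot\|y\|\sum_{j\text{ not used after }k}|Hy|_{J_j}.$$
This extends to all $y\in\mathcal H$ by continuity.

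By Step 2, $Hy\in\mathcal N_k$ therefore implies $H\Psi_Dy\in\mathcal N_s$. When $k=0$ the sum is empty, so this holds for every $y$. For $z\in V_s$ and $Hy\in\mathcal N_k$, we conclude that
$$\langle\Phi_Dz,Hy\rangle=\langle z,H\Psi_Dy\rangle=0 .$$
Since $H$ is invertible, $\Phi_Dz\in V_k$. ∎

## C Proofs of auxiliary results: the Hadamard transform

Asymptotic freeness for Hadamard transforms is known for normalized traces [25]. We need it for a fixed vector.

**Lemma 6.** *Let $Y$ be a deterministic symmetric matrix with $\|Y\|\le1$ and $\max_{i,j}|Y_{ij}|\le\eta$. Attach independent labels to the coordinates. Let $X_1,\dots,X_k$ be diagonal matrices whose $i$-th entries are centered functions of the $i$-th label, bounded by one. Let $u,v$ be deterministic vectors of norm at most one, with $\|u\|_\infty\le\eta$. Then*
$$\mathbb E(u^\top X_1YX_2\cdots YX_kv)^2\le\phi_k(\eta),$$
*where $\phi_k$ does not depend on $n$ and $\phi_k(\eta)\to0$ as $\eta\to0$.*

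*Proof.* Write the form as $F=\sum_iu_iX_{1,ii}\,x_i$, with $x=YX_2\cdots YX_kv$. In the $i$-th term, let a prime denote resampling of the $i$-th label. Since $X_{1,ii}$ is centered,
$$\mathbb EF^2=\sum_iu_i\,\mathbb E\big[X_{1,ii}(x_iF-x_i'F')\big]\le\sum_i|u_i|\,\mathbb E\big(|x_i-x_i'|+|F-F'|\big).$$
Telescope both differences over the factors $X_j$.

Each term of $F-F'$ is at most twice the product of the $i$-th coordinates of two vectors of norm at most one. The law of each vector does not depend on $i$. By Cauchy–Schwarz, these terms contribute at most $2k\eta$.

The $j$-th term of $x_i-x_i'$ is at most twice $|(YX_2\cdots X_{j-1}Y)_{ii}|$ times one such coordinate. By induction, applied with $u=v=Ye_i$, this diagonal entry has second moment at most $\phi_{j-2}(\eta)$, where $\phi_0=\eta^2$. We can therefore take
$$\phi_k=2k\eta+2\sum_{j=2}^k\phi_{j-2}^{1/2}.\qquad∎$$

*Proof of Theorem 2(b).* Let $\Theta$ be the transform. Choose $U$ so that its last column is the normalized optimal residual. Let $I_l$ be the diagonal indicator matrix of label $l$, where label $0$ is the sketch, and put $C_l=U^\top\Theta^\top I_l\Theta U$.

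The sketch of $[AR^{-1},(b-Ax_0)/\sigma_0]$ has orthonormal columns, and the first $d$ columns of this matrix are orthogonal to $Ue$. It therefore equals $UC_0^{-1/2}O'$, with $O'$ orthogonal and $O'e$ proportional to $C_0^{-1/2}e$. Hence a word in the Gram matrices of the blocks of $B'$, evaluated at $e$, equals
$$\frac{e^\top C_0^{-1}C_{l_1}C_0^{-1}\cdots C_{l_j}C_0^{-1}e}{e^\top C_0^{-1}e}.$$
The corresponding numbers for $B$ are polynomials in these, since $B$ is obtained from $B'$ by rescaling the direction $e$.

On the event $C_0\succeq\kappa I$, the inverses of $C_0$ and $H$ are uniformly approximable by polynomials. Put $Q=\Theta UU^\top\Theta^\top$ and $v=\Theta Ue$. By (4), it suffices to show that, for every word $X$ in $Q$ and the $I_l$, the number $v^\top Xv$ has the same limit for the Hadamard and Haar transforms. Part (a) applies to the Haar transform with independent labels, because its proof uses only the limiting block sizes.

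Put $Y=Q-\gamma I$. For both transforms, $\max_{i,j}|Y_{ij}|$ and $\|v\|_\infty$ tend to zero in probability. For Haar matrices, this is concentration on the sphere. For the Hadamard transform, we use three bounds and then a union bound over the entries.

* Hoeffding's inequality bounds the entries of $v$.
* The off-diagonal part of $UU^\top$ contributes to $Q_{ij}$ a quadratic form in the signs, with Frobenius norm at most $n^{-1/2}$. The Hanson–Wright inequality applies.
* The diagonal part contributes $p/n$ when $i=j$. When $i\ne j$, it contributes a centered average over a random half of the diagonal entries. Hoeffding's inequality for sampling without replacement applies.

Now condition on $\Theta$. We have $Y^2=(1-2\gamma)Y+\gamma(1-\gamma)I$ and $Yv=(1-\gamma)v$. Using these identities and repeatedly centering the diagonal factors, we write $v^\top Xv$ as a constant plus a finite combination of the forms in Lemma 6. The constant and the coefficients depend only on $X,\gamma,\xi,q$. The forms vanish in probability, so the two limits agree. ∎
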